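\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Js}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sigmin}{\sigma_{\min}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{All the eigenvalues of a non-normal matrix from its action on vectors, to fixed backward
error and in nearly linear memory}
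\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a complex matrix $A$ of order $n$ and norm at most one, available only through products
of $A$ and $A^{*}$ with vectors, and compute the whole spectrum of a matrix within $\varepsilon<1/2$
of it in the operator norm. Let $L$ be a fixed, large power of $\varepsilon^{-1}\log n$. With $nL$
products, $nL$ bits of memory and $L$ bits of precision, a randomised algorithm returns all $n$
eigenvalues of such a matrix with algebraic multiplicity; it declines with probability at most $1/10$
and never returns a wrong list. With $NL$ products, for any $1\le N\le n$, it returns with probability
at least $9/10$ the distinct eigenvalues of such a matrix, each with a count $c$ that differs from its
multiplicity by less than $\sqrt{c/N}$. For a sparse matrix, fixed $\varepsilon$ and $N=1$ this takes
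nearly linear time. Both numbers of products are optimal up to a factor $O(L)$. Nothing is assumed
about normality, gaps, eigenvector conditioning or the decay of the singular values.
\end{abstract}

%=======================================================================
\section{Introduction}\label{sec:intro}
%=======================================================================

When a matrix is too large to store and is known only by its products with vectors, one usually
settles for a few of its eigenvalues. If it is Hermitian, the others can be located and counted
through traces of its powers. Without normality this fails: the nilpotent Jordan block of order $n$
and the cyclic shift have equal traces at every power below $n$, while the spectrum of one is the
origin and that of the other lies on the unit circle. The Jordan block is moreover within
$\varepsilon$ of a matrix whose eigenvalues have modulus $\varepsilon^{1/n}$. The appropriate aim is
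therefore that of a dense eigensolver, a list which is exactly the spectrum of a nearby matrix. We
show that at any fixed accuracy such a list can be computed and certified with the memory of
polylogarithmically many vectors. If large multiplicities are wanted only approximately,
polylogarithmically many products are enough.

Our starting point is the certificate of Nisoli~\cite{Nisoli}. He splits an operator along a frame
into a compression and a far block, bounds the norm of the far block by a trace computed column by
column, which he calls a sweep, and from this encloses and counts the eigenvalues outside a disc. The
disc has to contain the whole spectrum of the far block, and the eigenvalues inside it remain unknown.
The frame, which is stored, needs at least half as many columns as there are singular values above
the radius. For the interior he proposes a sweep of the resolvent, with certified linear solves. Here
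the far block is swept at shifts covering its spectrum, with no solves against it, and the frame is
never stored.

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm and
$\Lambda_\varepsilon(A)=\{z:\sigmin(A-z)\le\varepsilon\}$ for the pseudospectrum. An
\emph{application} is a product $Ax$ or $A^{*}x$. A \emph{list} consists of distinct points
$\lambda_1,\dots,\lambda_p\in\C$ with positive integer counts $c_1,\dots,c_p$. Multiplicities of
eigenvalues are algebraic.

\subsection{The theorem}

\begin{mainthm}
There is an absolute constant $c_0$ with the following property. Let $n\ge2$, $0<\varepsilon<1/2$ and
$L=(\varepsilon^{-1}\log n)^{c_0}$. Let $A\in\C^{n\times n}$ with $\norm A\le1$ be given through
applications, each with error at most $2^{-L}\norm x$. There are randomised algorithms, working with
numbers of $L$ bits and with $nL$ bits of memory, that do the following.
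\begin{enumerate}[label=\textup{(\roman*)}]
\item With at most $nL$ applications and $n^{2}L$ further bit operations, the first algorithm either
declines, which has probability at most $1/10$, or returns a list. Whenever it returns a list, there
is $E\in\C^{n\times n}$ with $\norm E\le\varepsilon$ and
\[
  \det\bigl(zI-(A+E)\bigr)=\prod_{i=1}^{p}(z-\lambda_i)^{c_i}.
\]
\item Given an integer $1\le N\le n$, the second algorithm uses at most $NL$ applications and $nNL$
further bit operations. With probability at least $9/10$ it returns a list for which there is
$E\in\C^{n\times n}$ with $\norm E\le\varepsilon$ and
\begin{equation}\label{eq:main}
  \det\bigl(zI-(A+E)\bigr)=\prod_{i=1}^{p}(z-\lambda_i)^{c_i'},\qquad
  \abs{c_i'-c_i}<\sqrt{c_i/N}\quad\text{for every }i .
\end{equation}
\end{enumerate}
Conversely, for $4\le N\le n$, every algorithm with the guarantee \textup{(ii)} makes at least $N/4$
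applications on some input, whatever its memory; for \textup{(i)} this gives $n/4$.
\end{mainthm}

In \eqref{eq:main} every $c_i'$ is positive, so the points returned are exactly the eigenvalues of
$A+E$, and every count $c_i\le N$ is exact. The eigenvalues of $A+tE$, $0\le t\le1$, move
continuously inside $\Lambda_\varepsilon(A)$. Hence every connected component of
$\Lambda_\varepsilon(A)$ contains a returned point, and in (i) the counts in a component add up to the
number of eigenvalues of $A$ itself in it.

For a stored matrix with $O(n)$ nonzero entries and $\varepsilon=n^{-o(1)}$, part (i) takes
$n^{2+o(1)}$ bit operations and $n^{1+o(1)}$ bits of memory. Part (ii) with $N=1$ takes $n^{1+o(1)}$
bit operations.

\subsection{The inputs}

The counting measure of the eigenvalues of a matrix $B$ is
$\frac1{2\pi}\Delta\log\abs{\det(B-z)}$. A sweep of moderate order computes the contribution to this
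logarithm of all singular values of $B-z$ except the very small ones. It therefore gives the number of
eigenvalues in a region up to an uncertainty located on the boundary, proportional to the number of
very small singular values there. We do not remove this uncertainty; we arrange for it to be absorbed
by the backward error. Three constructions are used.

The first is a frame of approximate eigenvectors (Section~\ref{sec:frame}). In each cell $q$ of a grid
it places a known number $m_q$ of eigenvalues of a nearby matrix, in proportion to the number of small
singular values at shifts in $q$. The frame may have nearly $n$ columns, up to a factor $L$, and is
applied as a polynomial in $A,A^{*}$ times a sparse matrix. Its threshold is chosen so that removing
it creates few new small singular values in any cell.

The second is a random perturbation of the far block (Section~\ref{sec:far}), acting near each shift
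on the small singular directions at that shift. After it the average number of very small singular
values in $q$ is a tiny fraction of $m_q+1$, in every cell at once.

The third is a rounding (Section~\ref{sec:cert}). Where $m_q$ is positive, the known eigenvalues can
be moved a short distance to compensate for whatever the sweep miscounts. Where it is zero the
uncertainty is far below one, and integrality removes it.

\subsection{Origin and reach}

From~\cite{Nisoli} we take the splitting, the sweep, and the separation of an uncertified search from
a hypothesis verified afterwards. In (i) randomness is confined to the search, and the hypothesis
\eqref{eq:hyp} is checked deterministically.

The exponent $c_0$ given by the proof is very large, and we have chosen the parameters for ease of
checking. The theorem determines the dependence on $n$ and $N$ up to logarithms; it does not provide a
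practical method, and no experiments are reported. The perturbation $E$ is complex and dense in
general, and neither it nor any eigenvector is returned.

\subsection{Related work}

Banks, Garza-Vargas, Kulkarni and Srivastava~\cite{BGKS} diagonalise any matrix with small backward
error in nearly matrix multiplication time. Colbrook gives a Schur decomposition at logarithmic
precision~\cite{ColbrookSchur} and a deterministic regularisation in exact
arithmetic~\cite{ColbrookDet}. These algorithms depend only polylogarithmically on $1/\varepsilon$,
and they work with dense matrices. Sparse noise also regularises the eigenproblem~\cite{SSZ}, with
condition bounds polynomial or quasi-polynomial in $n$. In exact arithmetic a characteristic
polynomial can generically be recovered from $O(n)$ products with $O(n)$ stored numbers, as in
Wiedemann's method~\cite{Wiedemann}, but this does not bound the number of bits. In nearly linear
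space counted in bits, Liu, Nguyen and Yang~\cite{LNY} compute all eigenvalues of a symmetric integer
matrix to high accuracy in $\tilde O(n^{3}\operatorname{nnz}A)$ operations.

With few products the spectral density can be approximated in the earth mover's distance for Hermitian
matrices~\cite{CTU,BKM} and, by recent work of Musco, Musco, Shah, Urschel and West~\cite{MMSUW}, for
normal ones, with a much better dependence on the accuracy than ours. That distance does not see $o(n)$
of the eigenvalues. Part (ii) holds without normality, in the backward sense, and accounts for every
isolated eigenvalue. We know of no earlier algorithm with either guarantee of the Main Theorem at
comparable cost.

The passage from eigenvalues to singular values of shifts is Girko's~\cite{Girko}; it is used with
polynomial expansions, as a numerical method, in~\cite{HF}. Lemma~\ref{lem:density} is a polynomial
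form of the formula for the regularised Brown measure~\cite{HS}. That a truncated log-determinant
describes a noisy perturbation is shown in~\cite{Sniady,VZ}, for determinants normalised by $n$.
Potentials and the marriage theorem are combined to bound a matching distance in~\cite{ST}, and
rounding along a tree of clusters is familiar from capacitated clustering~\cite{An}. What we add is
the frame that supplies known eigenvalues in every cell, the perturbation whose residual error is small
relative to that supply, and the certificate that turns the two into a backward error in the operator
norm.

%=======================================================================
\section{The certificate}\label{sec:cert}
%=======================================================================

Throughout, $K$ is the least power of two with $K\ge C_0\max(\varepsilon^{-1},\log n)$, where $C_0$ is
a large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. A
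quantity is \emph{negligible} if it is at most $(nK)^{C}e^{-K}$. Since $n\le e^{K/C_0}$, for large
$C_0$ the negligible quantities below are smaller than every power of $1/K$ that occurs. We write
$\Ns(M,t)$ for the number of singular values of a square matrix $M$ that are at most $t$, and fix
$d=K^{138}$.

The square $\Omega=[-2,2]^{2}\subset\C$ is tiled by $16K^{2}$ closed square \emph{cells} $q$ of side
$1/K$. A cell is \emph{interior} if it does not meet $\partial\Omega$, and $V$ is the set of corners
not on $\partial\Omega$. For numbers $x_v$ indexed by $V$ and $S\subseteq V$ we put
$x(S)=\sum_{v\in S}x_v$. A cell is \emph{cut} by $S$ if some, but not all, of its four corners are in
$S$. Plane integrals are with respect to area.

\subsection{The splitting}

\begin{definition}\label{def:split}
A \emph{frame} consists of points $z_q\in q$, integers $m_q\ge0$ with $m=\sum_qm_q<n$, and a matrix
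$X\in\C^{n\times m}$ of rank $m$ with $m_q$ columns attached to each cell $q$; $m=0$ is allowed. Let
$D$ be the diagonal matrix with entry $z_q$ for each column attached to $q$, and put
\[
  X^{+}=(X^{*}X)^{-1}X^{*},\qquad P_\perp=I-XX^{+},\qquad \gamma=\norm{(AX-XD)X^{+}} .
\]
The \emph{far block} is $G_{22}=P_\perp A|_{\Ks}$, acting on $\Ks=\ran P_\perp$.
\end{definition}

Operators on $\Ks$ are extended by zero when they have to act on $\C^n$. Given a frame and an operator
$E_0$ on $\Ks$, put $B=G_{22}+E_0$ and, on $\Ks$,
\[
  H_z=I-\tfrac1{16}(B-z)^{*}(B-z),\qquad \tilde H_z=I-\tfrac1{16}(B-z)(B-z)^{*}.
\]
The hypothesis of the certificate is
\begin{equation}\label{eq:hyp}
  \gamma\le\frac3K,\qquad \norm{E_0}\le\frac1K,\qquad
  \tau_q:=K^{2}\int_q\tr H_z^{d}\;\le\;K^{-7}(m_q+1)\quad\text{for every cell }q .
\end{equation}
Under it $\norm{B-z}<3.9$ on $\Omega$, so there $0\preceq H_z,\tilde H_z\preceq I$.

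\subsection{The density}

\begin{lemma}\label{lem:density}
Let
\[
  W(z)=(n-m)\log4-\frac12\sum_{j=1}^{d+1}\frac{\tr H_z^{j}}{j},\qquad
  J(z)=\frac1{16\pi}\sum_{a=0}^{d}H_z^{a}\tilde H_z^{d-a}.
\]
Then $\Delta W=2\pi\tr J$. If $\norm{B-z}\le4$, then $\tr J(z)\ge0$, and if also $B-z$ is invertible,
\begin{equation}\label{eq:trunc}
  0\;\le\;W(z)-\log\abs{\det(B-z)}\;\le\;\tr H_z^{d}\cdot\log\frac4{\sigmin(B-z)} .
\end{equation}
\end{lemma}

\begin{proof}
With $M=B-z$ we have $\partial_zH=M^{*}/16$, $\partial_{\bar z}H=M/16$ and
$\partial_{\bar z}M^{*}=-I$. So $\partial_zW=-\frac1{32}\sum_{j=0}^{d}\tr(H^{j}M^{*})$ and
\[
  32\,\partial_{\bar z}\partial_zW=\sum_{a=0}^{d}\tr H^{a}
  -\frac1{16}\sum_{a+b\le d-1}\tr(H^{a}MH^{b}M^{*}).
\]
Since $MH^{b}M^{*}/16=\tilde H^{b}-\tilde H^{b+1}$, the sum over $b$ telescopes and the right-hand
side is $\sum_a\tr(H^{a}\tilde H^{d-a})$. This is the first claim, as
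$\Delta=4\partial_{\bar z}\partial_z$. Each term is the trace of a product of two positive
semidefinite operators when $\norm M\le4$. A singular value $s$ of $M$, with $t=1-s^{2}/16$,
contributes to the middle of \eqref{eq:trunc} the amount $\frac12\sum_{j>d+1}t^{j}/j$, which is at
most $\frac12t^{d}\sum_{j\ge1}t^{j}/j=t^{d}\log(4/s)$.
\end{proof}

Let $\psi(t)=1-3t^{2}+2\abs t^{3}$ for $\abs t\le1$ and $\psi(t)=0$ otherwise. This function has a
Lipschitz derivative, $\abs{\psi''}\le6$, and $\psi(t)+\psi(t-1)=1$ on $[0,1]$. For $v\in V$ put
\[
  \phi_v(z)=\psi\bigl(K\operatorname{Re}(z-v)\bigr)\,\psi\bigl(K\operatorname{Im}(z-v)\bigr),\qquad
  J_v=\int\phi_vJ,\qquad \mu_v=\tr J_v .
\]
The function $\phi_S=\sum_{v\in S}\phi_v$ is supported in $\Omega$. It equals $1$ on cells with all
corners in $S$ and $0$ on cells with none; on cut cells $0\le\phi_S\le1$ and
$\abs{\Delta\phi_S}\le24K^{2}$. Under \eqref{eq:hyp}, $\mu_v\ge0$.

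\begin{proposition}\label{prop:near}
Assume \eqref{eq:hyp}. There is a matrix $A'$ with $\norm{A'-A}\le5/K$ whose eigenvalues are the
points $z_q$, each $m_q$ times, together with points $\beta_1,\dots,\beta_{n-m}$ such that for every
$S\subseteq V$
\begin{equation}\label{eq:flux}
  \Bigl|\mu(S)-\sum_j\phi_S(\beta_j)\Bigr|\;\le\;13K^{-6}\sum_{q\text{ cut by }S}(m_q+1).
\end{equation}
\end{proposition}

\begin{proof}
By~\cite[Thm.~1.1]{BKMS}, for $0<\delta<1$ every matrix $B$ of order at most $n$ is within
$\delta\norm B$ of one having a matrix of eigenvectors with condition number at most
$4n^{3/2}(1+1/\delta)$. Take $\delta=e^{-K}$, and call the new matrix $B'$ and its eigenvalues
$\beta_j$. Put
\[
  A'=A-(AX-XD)X^{+}+(B'-G_{22})P_\perp .
\]
Then $\norm{A'-A}\le5/K$ and $A'X=XD$, and the compression of $A'$ to $\Ks$ is $B'$, because $X^{+}$
vanishes on $\Ks$. So $A'$ has the stated eigenvalues.

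The condition number above is at most $e^{2K}/4$, whence
\[
  \log\frac4{\sigmin(B'-z)}\;\le\;\log\frac{e^{2K}}{\min_j\abs{z-\beta_j}}
  \;\le\;3K+\sum_j\log^{+}\frac{e^{-K}}{\abs{z-\beta_j}} .
\]
The last sum has integral at most $\pi ne^{-2K}/2$. Replacing $B$ by $B'$ changes $H_z$ by at most
$e^{-K}$ on $\Omega$, so it changes $W$ and $\tr H_z^{d}$ negligibly. Therefore \eqref{eq:trunc} for
$B'$ gives, with $u(z)=\log\abs{\det(B'-z)}$,
\[
  K^{2}\int_q\abs{W-u}\;\le\;3K\tau_q+\text{negligible}\;\le\;3.1\,K^{-6}(m_q+1).
\]
By Green's formula the difference in \eqref{eq:flux} equals $\frac1{2\pi}\int(W-u)\Delta\phi_S$. Only
cut cells contribute, and $3.1\cdot24/2\pi<13$.
\end{proof}

\subsection{The rounding}

A family of \emph{weights} assigns to each cell a real number $w_q\in\{0\}\cup[1,\infty)$, zero unless
the cell is interior. Nonnegative numbers $(x_v)_{v\in V}$ \emph{fit} the weights if for every
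$S\subseteq V$
\begin{equation}\label{eq:fit}
  \sum_{\text{all corners of $q$ in }S}w_q-K^{-3}\;\le\;x(S)\;\le
  \sum_{\text{some corner of $q$ in }S}w_q+K^{-3}.
\end{equation}

\begin{lemma}\label{lem:round}
From nonnegative numbers $(x_v)$ one can compute, in $K^{C}$ arithmetic operations, a list
$(\lambda_i,c_i)$ of centres of cells with the following property. For all weights that $x$ fits, the
$c_i$ copies of each $\lambda_i$ can be assigned to cells lying entirely within distance $10/K$ of
$\lambda_i$, in such a way that every cell $q$ receives $\lfloor w_q\rfloor$ or $\lceil w_q\rceil$
copies in total.
\end{lemma}

\begin{proof}
Call an interior cell \emph{active} if $x$ sums to at least $1-K^{-3}$ over its corners. Choose a
maximal family of pairwise disjoint active cells $q_1,\dots,q_p$, so $p\le4K^{2}$, and let $\lambda_i$
be their centres. Partition the corners of all active cells into sets $S_1,\dots,S_p$ so that $S_i$
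contains the corners of $q_i$ and consists of corners of cells meeting $q_i$; maximality makes this
possible. Then $a_i=x(S_i)\ge1-K^{-3}$. Join $i$ and $j$ if an active cell has corners in both $S_i$
and $S_j$, and choose a rooted spanning tree in each component of this graph.

Let $T_i$ be the sum of the $a_j$ over the subtree rooted at $i$. Put
$\hat T_i=\lfloor T_i+\frac12\rfloor$ if $i$ is a root and $\hat T_i=\lfloor T_i\rfloor$ otherwise,
$\delta_i=T_i-\hat T_i$, and
\[
  c_i=\hat T_i-\sum_{j\text{ child of }i}\hat T_j=a_i-\delta_i+\sum_{j\text{ child of }i}\delta_j .
\]
These are nonnegative integers, and the points with $c_i=0$ are dropped at the end. At a root
$\abs{\delta_i}\le\frac12$; elsewhere $0\le\delta_i<1\le a_i+K^{-3}$.

Now let $x$ fit $w$, and call $q$ \emph{occupied} if $w_q>0$. An occupied cell is active by
\eqref{eq:fit}, so its corners lie in sets $S_i$ of a single tree, and we may treat each tree
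separately. Say that an occupied cell and a node $i$ are \emph{near} if the cell has a corner in
$S_j$, where $j$ is $i$ or a neighbour of $i$ in the tree. In the maximum norm, $S_j$ is within
$1.5/K$ of $\lambda_j$, and neighbouring centres are within $4/K$ of each other. So a cell near $i$
lies within Euclidean distance $6.5\sqrt2/K<10/K$ of $\lambda_i$.

For a set $\Js$ of nodes of the tree let $\Js^{+}$ consist of $\Js$ and its neighbours. In the sum of
the $c_i$ over $\Js$, the terms $\delta_j$ cancel except at the root and on edges with one end in
$\Js$. A term $+\delta_j$ survives only for a child $j\in\Js^{+}\setminus\Js$, so by \eqref{eq:fit}
\begin{equation}\label{eq:hall1}
  \sum_{i\in\Js}c_i\;\le\;\sum_{i\in\Js^{+}}a_i+\frac12+\frac4K
  \;<\;\sum_{q\text{ near }\Js}\lceil w_q\rceil+1 .
\end{equation}
Next let $\mathcal Q$ be a set of occupied cells of the tree and $\Js$ the set of $i$ for which $S_i$
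contains one of their corners. The nodes near $\mathcal Q$ form $\Js^{+}$. In the sum of the $c_i$
over $\Js^{+}$ a term $-\delta_i$ survives only at the root or for $i\in\Js^{+}\setminus\Js$, so
\begin{equation}\label{eq:hall2}
  \sum_{i\in\Js^{+}}c_i\;\ge\;\sum_{i\in\Js}a_i-\frac12-\frac4K
  \;>\;\sum_{q\in\mathcal Q}\lfloor w_q\rfloor-1 .
\end{equation}
The outer terms are integers. Give each occupied cell $\lceil w_q\rceil$ places, of which
$\lfloor w_q\rfloor$ are compulsory, and join each copy of $\lambda_i$ to the places of the cells near
$i$. By Hall's theorem, \eqref{eq:hall1} gives a matching covering all copies, and \eqref{eq:hall2}
gives one covering all compulsory places. By the Mendelsohn--Dulmage theorem~\cite{MD}, two such
matchings in a bipartite graph yield a single matching covering both sets.
\end{proof}

\subsection{The spectrum}

\begin{theorem}\label{thm:cert}
Assume \eqref{eq:hyp}, let $1\le N\le n$, and let $\hat\mu_v\ge0$ satisfy
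\begin{equation}\label{eq:acc}
  \abs{\hat\mu_v-\mu_v}\;\le\;K^{-7}\sum_{q\ni v}\sqrt{(m_q+1)/N}\qquad(v\in V).
\end{equation}
Let $(\lambda_i,c_i)$ be the list of Lemma~\ref{lem:round} for
$x_v=\hat\mu_v+\frac14\sum_{q\ni v}m_q$. Then \eqref{eq:main} holds for some $E$ with
$\norm E\le15/K$. If $N=n$ it holds with $c_i'=c_i$ for all $i$.
\end{theorem}

\begin{proof}
Take $A'$ from Proposition~\ref{prop:near}. Allot each $\beta_j$ to one cell containing it, and let
$\nu_q$ be the number allotted to $q$. Since $\norm{A'}\le1+5/K$, we have $\nu_q=m_q=0$ unless $q$ is
interior. Write $\hat\mu_v-\mu_v=\sum_{q\ni v}\xi_{v,q}$ with real
$\abs{\xi_{v,q}}\le K^{-7}\sqrt{(m_q+1)/N}$. Call $q$ \emph{heavy} if $m_q\ge KN$. For each corner $v$
of $q$ define the share $b_{v,q}=m_q/4+\xi_{v,q}$ if $q$ is heavy and $b_{v,q}=m_q/4$ otherwise. Every
share is at least $m_q/5$, and the $\xi_{v,q}$ not used have moduli adding up to at most $64K^{-4}$.

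We claim that $x$ fits the weights $w_q=\nu_q+\sum_vb_{v,q}$. By \eqref{eq:flux},
\[
  x(S)=e+\sum_q\Bigl[\sum_{j\text{ allotted to }q}\phi_S(\beta_j)+\sum_{v\in S\cap q}b_{v,q}+e_q\Bigr],
\]
where $\abs e\le(13\cdot16+64)K^{-4}\le K^{-3}$, $\abs{e_q}\le13K^{-6}m_q$ on cut cells, and $e_q=0$
on the others. The bracket is $w_q$ if all corners of $q$ are in $S$ and $0$ if none is. For a cut
cell it lies in $[0,w_q]$, because at least one share is included, at least one is omitted, and each
is at least $\abs{e_q}$. This proves \eqref{eq:fit}.

In the assignment of Lemma~\ref{lem:round}, a cell that is not heavy receives exactly $\nu_q+m_q$
copies. For a heavy cell the number received differs from $\nu_q+m_q$ by at most
\[
  1+4K^{-7}\sqrt{2m_q/N}\;\le\;2\sqrt{m_q/(KN)}\;\le\;2m_q/K .
\]
Each cell receives copies of at most $C_1$ points, and each point sends copies to at most $C_1$ cells,
for an absolute constant $C_1$. So a heavy cell receives at least $m_q/(2C_1)$ copies of some one
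point $\lambda_i$, and in particular $m_q\le2C_1c_i$. Add or delete copies of that point until the
cell has exactly $\nu_q+m_q$. When this has been done for all heavy cells, the new counts satisfy
\[
  \abs{c_i'-c_i}\;\le\;2C_1\sqrt{2C_1c_i/(KN)}\;<\;\sqrt{c_i/N}.
\]
If $N=n$ no cell is heavy and nothing changes. The copies are now in bijection with the eigenvalues of
$A'$, at distances at most $10/K$. Moving the diagonal entries of a Schur form of $A'$ accordingly
gives $A+E$.
\end{proof}

%=======================================================================
\section{The frame}\label{sec:frame}
%=======================================================================

It remains to find $X$ and $E_0$ that satisfy \eqref{eq:hyp} and are cheap to apply. Put $g=K^{-5}$
and $\theta=K^{-16}$.

\subsection{Filters and sparse vectors}

For $0\le t\le1$ let $f_t(x)$ be the probability that a binomial variable with $K^{22}$ trials and
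success probability $x/16$ is at most $K^{22}(t^{2}+g^{2}/2)/16$. This is a polynomial of degree at
most $K^{22}$, with values in $[0,1]$ on $[0,16]$. Hoeffding's inequality, at deviation $g^{2}/32$,
gives
\begin{equation}\label{eq:filter}
  f_t(s^{2})\ge\tfrac12\quad(0\le s\le t),\qquad f_t(s^{2})\le e^{-K}\quad(t+g\le s\le4).
\end{equation}
We write $f_t[M]=f_t(M^{*}M)$.

A \emph{sparse vector of weight} $k\ge1$ is a vector $s\in\mathbb R^{n}$ with independent entries,
equal to $\pm\sqrt k$ with probability $1/(2k)$ each and to $0$ otherwise. It has $\Ex ss^{*}=I$ and
on average $n/k$ nonzero entries. We use three known facts.

First, a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median
by more than $t$ with probability at most $4e^{-t^{2}/16}$~\cite{Talagrand}. Since
$\Ex\norm{Ts}^{2}=\norm T_F^{2}$, for each fixed matrix $T$ it follows that
\begin{equation}\label{eq:tal}
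  \bigl|\norm{Ts}-\norm T_F\bigr|\le C\sqrt{Kk}\,\norm T\quad\text{with probability at least }1-e^{-K}.
\end{equation}
Second, let $Z_i$ be martingale differences with values in matrices of order at most $n$. Suppose
$\norm{Z_i}\le b$, and that $\sum_i\Ex_{i-1}Z_iZ_i^{*}$ and $\sum_i\Ex_{i-1}Z_i^{*}Z_i$ have norm at
most $b^{2}$, almost surely. The matrix Freedman inequality~\cite[Cor.~1.3]{Tropp} gives
\begin{equation}\label{eq:freed}
  \Bigl\|\sum_iZ_i\Bigr\|\le Kb\quad\text{with probability at least }1-2ne^{-K}.
\end{equation}
Third, for a vector $s$ of independent random signs, the trace estimator $s^{*}Ts$ has mean $\tr T$
and variance at most $2\norm T_F^{2}$~\cite{Hutchinson}.

The next lemma says that filtered sparse vectors are nearly orthogonal, whatever the relative position
of the filters, provided each filter is sampled at a low rate.

\begin{lemma}\label{lem:gram}
For each $q$ in a set of cells let $T_q$ be a contraction on $\C^{n}$, $n_q>0$ a real number and
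$m_q\ge1$ an integer, with $\norm{T_q}_F^{2}\le2n_q$, $m_q\le2\theta n_q$ and $\sum_qm_q\le n$. Let
$Y$ have, for each $q$, $m_q$ columns $T_qs/\sqrt{n_q}$ with $s$ sparse of weight $m_q$, all
independent. Let $\Sigma$ be diagonal with entry $\norm{T_q}_F^{2}/n_q$ for each such column. Then
$\norm{Y^{*}Y-\Sigma}\le CK^{-6}$, except with negligible probability.
\end{lemma}

\begin{proof}
Order the columns $y_1,y_2,\dots$ so that $n_{q(i)}$ is nondecreasing, where $q(i)$ is the cell of
$y_i$. With $\alpha=32K^{2}\theta$ we then have $i\le\alpha n_{q(i)}$ and
$\sum_i1/n_{q(i)}\le\alpha$. By \eqref{eq:tal} the diagonal of $Y^{*}Y$ is within $C\sqrt{K\theta}$ of
$\Sigma$, except with negligible probability.

Let $Y_i$ be $Y$ with the columns from the $i$-th on replaced by zero, and put $h_i=Y_i^{*}y_i$. The
strictly upper triangular part of $Y^{*}Y$ is $\sum_ih_ie_i^{*}$. Condition on the first $i-1$
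columns, suppose $\norm{Y_i}\le2$, and write $q=q(i)$. Then
\[
  \norm{Y_i^{*}T_q}_F^{2}/n_q\le4i/n_q\le4\alpha,\qquad m_q\norm{Y_i^{*}T_q}^{2}/n_q\le8\theta .
\]
So \eqref{eq:tal} gives $\norm{h_i}\le b$ with conditional probability at least $1-e^{-K}$, where
$b=CK\sqrt\theta=CK^{-7}$ is chosen with $b^{2}\ge4\alpha$.

Put $Z_i=h_ie_i^{*}$ if $\norm{Y_i}\le2$ and $\norm{h_i}\le b$, and $Z_i=0$ otherwise. These are
martingale differences, by the symmetry of $y_i$. Moreover
$\sum_i\Ex_{i-1}Z_iZ_i^{*}\preceq\sum_i(4/n_{q(i)})I\preceq b^{2}I$, and $\sum_i\Ex_{i-1}Z_i^{*}Z_i$
is diagonal with entries at most $b^{2}$. By \eqref{eq:freed}, $\norm{\sum_iZ_i}\le Kb$ except with
negligible probability. The partial sums obey the same bound, being obtained by setting columns to
zero.

Outside all these exceptional events we argue by induction. If $\norm{Y_j}\le2$ for $j\le i$, then
$Z_j=h_je_j^{*}$ for $j\le i$, and so $\norm{Y_{i+1}}^{2}\le2+C\sqrt{K\theta}+2Kb\le4$. Hence
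$Z_i=h_ie_i^{*}$ for every $i$, and $\norm{Y^{*}Y-\Sigma}\le C\sqrt{K\theta}+2Kb$.
\end{proof}

\subsection{The construction}

Let $\mathcal Z_q=q\cap g(\Z+i\Z)$. These nets have at most $CK^{10}$ points in all, and every point
of $q$ is within $g$ of $\mathcal Z_q$.

\begin{definition}\label{def:frame}
Draw $j$ uniformly from $\{1,\dots,K^{4}/8\}$ and put $\rho=5gj$. For each point $z$ of the nets let
$F_z=f_\rho[A-z]$, and let $t_z\ge0$ be the mean of $K^{11}$ independent trace estimators of
$F_z^{2}$, computed with absolute error at most $1$. Let $z_q$ maximise $t_z$ over $\mathcal Z_q$ and
put $m_q=\lfloor\theta t_{z_q}\rfloor$. The matrix $X$ has, for each $q$, $m_q$ columns
$F_{z_q}s/\sqrt{t_{z_q}}$, with independent sparse vectors $s$ of weight $m_q$.
\end{definition}

\begin{proposition}\label{prop:frame}
With probability at least $1-C/K$ this is a frame, $\norm{X^{*}X-I}\le1/4$, $\gamma\le1/K$, and
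\begin{equation}\label{eq:supply}
  \Ns(G_{22}-z,2g)\;\le\;17K^{16}(m_q+1)\qquad\text{for every cell $q$ and every }z\in q .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Ns_q(t)=\max_{z\in\mathcal Z_q}\Ns(A-z,t)$. The product $\prod_q(1+\Ns_q(5gj))$ is nondecreasing
in $j$ and lies between $1$ and $(n+1)^{16K^{2}}$. It can therefore double for at most
$16K^{2}\log_2(n+1)\le K^{3}$ values of $j$, and with probability at least $1-8/K$
\begin{equation}\label{eq:double}
  1+\Ns_q(\rho+5g)\le2\bigl(1+\Ns_q(\rho)\bigr)\qquad\text{for every }q .
\end{equation}
Since $\norm{F_z^{2}}_F\le\norm{F_z}_F^{2}$, Chebyshev's inequality shows that with probability at
least $1-C/K$ all points of the nets satisfy
$\abs{t_z-\norm{F_z}_F^{2}}\le\frac1{10}\norm{F_z}_F^{2}+1$. Condition on both events. By
\eqref{eq:filter}, $\Ns_q(\rho)\le4\max_{\mathcal Z_q}\norm{F_z}_F^{2}\le8(t_{z_q}+1)$, so
\eqref{eq:double} gives
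\begin{equation}\label{eq:countA}
  \Ns_q(\rho+5g)\le17K^{16}(m_q+1).
\end{equation}
Put $n_q=\norm{F_{z_q}}_F^{2}$. If $m_q\ge1$ then $t_{z_q}\ge K^{16}$, so
$0.9\le n_q/t_{z_q}\le1.12$ and $m_q\le2\theta n_q$. In particular $m\le32K^{2}\theta n<n$.

Let $X_0$ be $X$ with $n_q$ in place of $t_{z_q}$. Lemma~\ref{lem:gram} with $T_q=F_{z_q}$ gives
$\norm{X_0^{*}X_0-I}\le CK^{-6}$, and hence $\norm{X^{*}X-I}\le1/4$. Apply the lemma again, to the same
sparse vectors, with $T_q=(A-z_q)F_{z_q}/(\rho+g)$. A singular value $s$ of $A-z_q$ gives the singular
value $sf_\rho(s^{2})/(\rho+g)$ of $T_q$, which is at most $f_\rho(s^{2})$ if $s\le\rho+g$ and is
negligible otherwise. So $T_q$ is a contraction and $\norm{T_q}_F^{2}\le n_q+1\le(1+2\theta)n_q$. We
obtain $\norm{AX_0-X_0D}\le(\rho+g)(1+CK^{-6})$. Rescaling columns does not change $(AX-XD)X^{+}$, so
\[
  \gamma\;\le\;(\rho+g)(1+CK^{-6})\;\le\;\rho+2g\;\le\;1/K .
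\]

Finally let $P=XX^{+}$. Since $P_\perp AP=P_\perp(AX-XD)X^{+}$, we have
$\norm{PA^{*}P_\perp}\le\gamma$. For $y\in\Ks$,
\[
  (A-z)^{*}y=PA^{*}y+(G_{22}-z)^{*}y .
\]
Take $z'\in\mathcal Z_q$ within $g$ of $z$. On a subspace of $\Ks$ where
$\norm{(G_{22}-z)^{*}y}\le2g\norm y$, we get $\norm{(A-z')^{*}y}\le(\gamma+3g)\norm y$. By the min-max
principle $\Ns(G_{22}-z,2g)\le\Ns_q(\rho+5g)$, and \eqref{eq:countA} gives \eqref{eq:supply}.
\end{proof}

It matters here that $\gamma$ exceeds $\rho$ only by $O(g)$. A bound $\gamma\le2\rho$ would call for
\eqref{eq:double} between the thresholds $\rho$ and $2\rho$, and that can fail at every threshold a
polynomial of degree $K^{C}$ resolves.

%=======================================================================
\section{The far block}\label{sec:far}
%=======================================================================

Fix a frame satisfying \eqref{eq:supply}, and put
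\[
  k_q=K^{17}(m_q+1),\qquad \sigma=K^{-14},\qquad R=K^{112},\qquad \eta=K^{-68}.
\]

\begin{definition}\label{def:noise}
For each cell $q$ and each $\zeta\in q\cap K^{-6}(\Z+i\Z)$ let $\Phi=f_g[(G_{22}-\zeta)^{*}]$ and
$\Psi=f_g[G_{22}-\zeta]$, operators on $\Ks$, and let
\[
  E_{q,\zeta}=\frac{\sigma}{k_q\sqrt R}\sum_{t=1}^{Rk_q}\omega_t\,\ell_tr_t^{*},\qquad
  \ell_t=\Phi s_t,\quad r_t=\Psi s_t' .
\]
Here $s_t,s_t'$ are sparse vectors of weight $k_q$ and $\omega_t$ is uniform on the unit circle, all
independent and drawn afresh for each pair $(q,\zeta)$. Put $E_0=\sum_{q,\zeta}E_{q,\zeta}$, a sum
over at most $CK^{12}$ pairs.
\end{definition}

The proof below is an estimate of Wegner type, by integration by parts in the phases. It involves
$k_q$ in place of $n$ because $E_{q,\zeta}$ has small trace norm.

\begin{proposition}\label{prop:far}
With probability at least $1-C/K$ we have $\norm{E_0}\le K^{-6}$ and $\tau_q\le\frac12K^{-7}(m_q+1)$
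for every cell $q$.
\end{proposition}

\begin{proof}
By \eqref{eq:filter} and \eqref{eq:supply}, $\Phi$ and $\Psi$ are positive contractions of trace at
most $k_q$. By \eqref{eq:tal} each $\ell_t$ and $r_t$ has norm at most $K\sqrt{k_q}$ with probability
at least $1-e^{-K}$. In the proof we replace by zero any of these vectors whose norm is larger. There
are at most $nK^{C}$ of them, so this alters $E_0$ with negligible probability. Since
$\norm{s_t}^{2}\le nk_q$, the covariances $\Gamma_\ell=\Ex\ell_t\ell_t^{*}$ and
$\Gamma_r=\Ex r_tr_t^{*}$ differ negligibly from $\Phi^{2}$ and $\Psi^{2}$, and
$\Gamma_\ell\preceq\Phi^{2}$, $\Gamma_r\preceq\Psi^{2}$. Each term
$Z_t=\sigma\ell_tr_t^{*}/(k_q\sqrt R)$ now has norm at most $\sigma K^{2}/\sqrt R=\eta$, and
\begin{equation}\label{eq:cov}
  \Ex\,E_{q,\zeta}E_{q,\zeta}^{*}\preceq\sigma^{2}\Phi^{2},\qquad
  \Ex\,E_{q,\zeta}^{*}E_{q,\zeta}\preceq\sigma^{2}\Psi^{2}.
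\end{equation}
Apply \eqref{eq:freed} to all the terms, with $b=CK^{6}\sigma$. It shows that the event
$\mathcal E=\{\norm{E_0}\le K^{-6}\}$ fails with negligible probability.

Fix $q$, a point $z\in q$, and a point $\zeta$ of Definition~\ref{def:noise} for this cell with
$\abs{z-\zeta}\le K^{-6}$. Put $M=G_{22}+E_0-z$ and $S(M)=(M^{*}M+\eta^{2})^{-1}$. The function
$T\mapsto\tr T^{1/2}$ is concave and increasing, so by \eqref{eq:cov} the expected trace norm of
$E_{q,\zeta}$ is at most $\sigma\tr\Phi\le\sigma k_q$. Since $\norm{S(M)M^{*}}\le1/(2\eta)$,
\begin{equation}\label{eq:upper}
  \bigl|\Ex\tr\bigl(S(M)M^{*}E_{q,\zeta}\bigr)\bigr|\;\le\;\frac{\sigma k_q}{2\eta}.
\end{equation}

We bound the same expectation from below, one term at a time. If $\norm{M'-M''}\le\eta$ then
$\norm{M'x}^{2}+\eta^{2}\le3(\norm{M''x}^{2}+\eta^{2})$ for unit $x$, and therefore
\begin{equation}\label{eq:comp}
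  S(M')\succeq\tfrac13S(M'').
\end{equation}
Fix a term $\omega_tZ_t$ of $E_{q,\zeta}$ and let $M_0=M-\omega_tZ_t$, which is independent of
$\omega_t,\ell_t,r_t$. Put $M_w=M_0+wZ_t$ and $F(w)=\tr(S(M_w)M_w^{*}Z_t)$. Differentiating, and using
$I-M_wS(M_w)M_w^{*}=\eta^{2}S(M_w^{*})$,
\[
  \partial_{\bar w}F=\eta^{2}\tr\bigl(S(M_w)Z_t^{*}S(M_w^{*})Z_t\bigr)
  =\frac{\eta^{2}\sigma^{2}}{Rk_q^{2}}\,\bigl(r_t^{*}S(M_w)r_t\bigr)\bigl(\ell_t^{*}S(M_w^{*})\ell_t\bigr).
\]
By Green's formula and \eqref{eq:comp}, the mean of $\omega_tF(\omega_t)$ over the phase is
\[
  \frac1{2\pi i}\oint_{\abs w=1}F\,dw=\frac1\pi\int_{\abs w<1}\partial_{\bar w}F
  \;\ge\;\frac{\eta^{2}\sigma^{2}}{9Rk_q^{2}}\,
  \bigl(r_t^{*}S(M_0)r_t\bigr)\bigl(\ell_t^{*}S(M_0^{*})\ell_t\bigr).
\]
Averaging over $\ell_t$ and $r_t$ turns the two factors into $\tr(S(M_0)\Gamma_r)$ and
$\tr(S(M_0^{*})\Gamma_\ell)$. By \eqref{eq:comp} we may then replace $M_0$ by $M$ at the cost of
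another factor $9$. Summing over the $Rk_q$ terms and comparing with \eqref{eq:upper},
\begin{equation}\label{eq:weg}
  \Ex\bigl[\tr(S(M)\Gamma_r)\,\tr(S(M^{*})\Gamma_\ell)\bigr]\;\le\;\frac{81\,k_q^{2}}{2\eta^{3}\sigma}.
\end{equation}

On $\mathcal E$, a unit vector $x\in\Ks$ with $\norm{Mx}\le\eta$ has
$\norm{(G_{22}-\zeta)x}\le3K^{-6}\le g/2$. At least $3/4$ of its squared norm is then on the right
singular vectors of $G_{22}-\zeta$ with singular value at most $g$. So $x^{*}\Psi^{2}x\ge3/16$ by
\eqref{eq:filter}, and $x^{*}\Gamma_rx\ge1/8$. Summing over the right singular vectors of $M$ with
singular value at most $\eta$ gives $\tr(S(M)\Gamma_r)\ge\Ns(M,\eta)/(16\eta^{2})$. The left singular
vectors give the same bound for the other factor. By \eqref{eq:weg} and the Cauchy--Schwarz
inequality,
\[
  \Ex\bigl[\Ns(M,\eta)\mathbf 1_{\mathcal E}\bigr]\;\le\;Ck_q\sqrt{\eta/\sigma}\;=\;CK^{-10}(m_q+1).
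\]
On $\mathcal E$ we also have $0\le\tr H_z^{d}\le\Ns(M,\eta)+n(1-\eta^{2}/16)^{d}$, and the last term is
negligible since $d\eta^{2}=K^{2}$. Averaging over $z\in q$ gives
$\Ex[\tau_q\mathbf 1_{\mathcal E}]\le CK^{-10}(m_q+1)$. Markov's inequality and a union bound over the
$16K^{2}$ cells finish the proof.
\end{proof}

%=======================================================================
\section{The cost}\label{sec:cost}
%=======================================================================

\subsection{Applications, memory and precision}

Both algorithms begin by drawing the frame of Definition~\ref{def:frame} and the perturbation of
Definition~\ref{def:noise}. They store the scalars, the phases and the nonzero entries of the sparse
vectors, whose positions are generated by drawing the gaps between them. The expected number of
nonzero entries is at most $n$ for each cell in the first definition and $2Rn$ for each pair
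$(q,\zeta)$ in the second. The algorithms decline if $m\ge n$, or if the number of nonzero entries
exceeds $K$ times the sum of these bounds. The stored data are thus $nK^{C}$ numbers.

Call an operator \emph{cheap} if it and its adjoint can be applied with $K^{C}$ applications and
$nK^{C}$ further operations. Sums and products of $K^{C}$ cheap operators are cheap, with a larger $C$,
and we use this a bounded number of times. The filters $F_z$ are cheap, and so is $X$, each of whose
blocks is a filter times a sparse matrix. If $\norm{X^{*}X-I}\le1/2$, the Neumann series for
$(X^{*}X)^{-1}$ makes $P_\perp$ cheap to any accuracy $2^{-K^{C}}$. It follows in turn that $G_{22}$,
$\Phi$, $\Psi$, $E_0$, $H_z$ and $J(z)$ are cheap. On a cell, $H_z^{d}$ and $\phi_vJ$ are polynomials
of degree at most $2d+3$ in each of $\operatorname{Re}z$ and $\operatorname{Im}z$, so a product Gauss
rule with $(d+2)^{2}$ nodes integrates them exactly. Hence $J_v$ and $K^{2}\int_qH_z^{d}$ are cheap.
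The trace of a cheap operator $T$ is computed by the sweep $\sum_je_j^{*}Te_j$, one column at a time,
with $nK^{C}$ applications and $nK^{C}$ stored numbers.

The precision is small because the chains of operations are short. Every vector is obtained from a
canonical vector or a vector of signs in $K^{C}$ steps. Each step is a linear combination or a product
with $A$, $A^{*}$, $P_\perp$ or a stored sparse matrix, and has norm at most $2^{K^{C}}$. Errors are
therefore magnified by at most $2^{K^{C}}$. We first choose the length of the Neumann series against
this bound, and then the length of the numbers. With $K^{C}$ bits every trace is then obtained with an
error bounded in advance by $2^{-K^{2}}$. Drawing the random variables with $K^{C}$ bits changes the
probabilities, $\norm{E_0}$ and the $\tau_q$ negligibly.

\subsection{The two algorithms}

\begin{proof}[Proof of parts \textup{(i)} and \textup{(ii)} of the Main Theorem]
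We have $15/K\le\varepsilon$, and $K^{C}\le L$ for a large enough $c_0$.

For (i), the algorithm bounds norms by sweeps, as in~\cite{Nisoli}: for a matrix $T$ with at most $n$
columns,
\[
  \norm T\;\le\;\bigl(\tr(T^{*}T)^{K}\bigr)^{1/2K}\;\le\;n^{1/2K}\norm T\;\le\;1.01\norm T .
\]
With this bound, and allowing for the known error in each trace, it verifies in order that
\[
  \norm{X^{*}X-I}\le\tfrac12,\qquad \norm{AX-XD}\le\tfrac2K,\qquad \norm{E_0}\le\tfrac1K,\qquad
  \tau_q\le K^{-7}(m_q+1)\ \text{ for all }q ,
\]
and declines if a test fails. When they pass, $\gamma\le2\sqrt2/K$, so \eqref{eq:hyp} holds whatever
the random choices were. The algorithm then computes the $\mu_v$ by sweeps, replacing negative values
by zero. The results satisfy \eqref{eq:acc} with $N=n$, and Theorem~\ref{thm:cert} shows that the list
of Lemma~\ref{lem:round} is correct. Since $\norm{AX-XD}\le\gamma\norm X$,
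Propositions~\ref{prop:frame} and~\ref{prop:far} show that the tests pass with probability at least
$1-C/K\ge9/10$.

For (ii) no test is made; \eqref{eq:hyp} and $\norm{X^{*}X-I}\le1/2$ hold with probability at least
$1-C/K$, and we condition on this. The operators $H_z$ and $\tilde H_z$ are positive contractions with
the same eigenvalues, and one of the exponents $a$, $d-a$ is at least $d/2$. So
$\norm{H_z^{a}\tilde H_z^{d-a}}_F^{2}\le\tr H_z^{d}$, and by the Cauchy--Schwarz inequality
\[
  \norm{J_v}_F\;\le\;\frac{d+1}{16\pi K^{2}}\sum_{q\ni v}\sqrt{\tau_q}\;\le\;d\sum_{q\ni v}\sqrt{m_q+1}.
\]
Let $\hat\mu_v$ be the real part of the mean of $d^{2}K^{18}N$ independent trace estimators of $J_v$,
replaced by zero if negative. By Chebyshev's inequality the error exceeds half the right-hand side of
\eqref{eq:acc} with probability at most $8K^{-4}$, and the other half covers rounding. So
\eqref{eq:acc} holds at all $v$ with probability at least $1-C/K$, and Theorem~\ref{thm:cert} applies.
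Only $NK^{C}$ vectors have been passed through cheap operators, in the construction and in the
estimates together, which gives the stated cost.
\end{proof}

\subsection{The floor}

Nisoli shows that no deterministic method bounds a norm with fewer than $n$
applications~\cite{Nisoli}. The next proposition, which is the last assertion of the Main Theorem,
allows randomness and a probability of error. Its use of unitary invariance to handle adaptive queries
is standard~\cite{BHSW}.

\begin{proposition}\label{prop:floor}
Let $\varepsilon<1/2$ and $4\le N\le n$. An algorithm that meets \eqref{eq:main} with probability at
least $9/10$ on every orthogonal projection $A$ of order $n$ makes at least $N/4$ applications on some
input.
\end{proposition}

\begin{proof}
Let $r=\lfloor N/2\rfloor$ and $A=\Pi\oplus0$, where $\Pi$ is a uniformly random orthogonal projection
on $\C^{2r}$ of rank $r$ or $r+1$. If $\norm E\le\varepsilon$, the rank is the number of eigenvalues
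of $A+E$ with real part above $1/2$. In \eqref{eq:main}, $c_i'\ne c_i$ forces $c_i>N$ and then
$c_i'>c_i(1-1/N)>N-1$. Since $r+1\le N-1$, the counts at those eigenvalues are exact. So the algorithm
finds the rank with probability at least $9/10$, and the two laws of its answers are at total
variation distance at least $4/5$.

Suppose it makes $k\le2r/3$ applications. For a uniform projection $\Pi'$ of rank $b$ on $\C^{2a}$,
with $0<b<2a$, and a unit vector $x$, we have $\Pi'x=tx+\sqrt{t(1-t)}\,y$. Here $t$ has the law
$\mathrm{Beta}(b,2a-b)$ and $y$ is an independent uniform unit vector orthogonal to $x$. The span of
$x$ and $y$ reduces $\Pi'$, which is known on it, and conditionally $\Pi'$ is uniform of rank $b-1$ on
the complement. We may therefore assume that each query is a unit vector in the remaining complement.
After $j$ queries, with $a=r-j\ge2$, the two cases differ only in the law of $t$, which is
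$\mathrm{Beta}(a,a)$ or $\mathrm{Beta}(a+1,a-1)$. The ratio of these densities is
$\frac a{a-1}\cdot\frac{1-t}t$, so by symmetry the relative entropy is $\log\frac a{a-1}$. Over $k$
queries the total is $\log\frac r{r-k}\le\log3$. Pinsker's inequality bounds the total variation
distance by $\sqrt{(\log3)/2}<4/5$, a contradiction. Hence $k>2r/3\ge N/4$.
\end{proof}

%=======================================================================
\section{Discussion}
%=======================================================================

The floor of Proposition~\ref{prop:floor} is attained on Hermitian matrices. So at fixed backward
error, and up to powers of $\log n$, the spectrum of an arbitrary matrix costs no more applications
than that of a Hermitian one. Locating it takes polylogarithmically many, and what costs $n$ is fixing
large multiplicities exactly.

The dependence on $\varepsilon$ is the main limitation. The far block is swept at order $d=K^{138}$,
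and the frame and the perturbation multiply this by further powers of $K$. Theorem~\ref{thm:cert} does
not depend on how $X$ and $E_0$ are found, and its proof works at any smaller order $d$ at which
\eqref{eq:hyp} holds, so a better search would lower the cost directly. We do not know whether part (i)
can hold with a cost polynomial in $\log(1/\varepsilon)$ and nearly linear memory, nor whether its
search can be made deterministic.

\end{document}
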